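# Fairness with respect to Irrelevant Stereotypes: Impossibilities and Exact Worst-Case Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Livni Navon, Reingold and Shen call a predictor fair with respect to a stereotype when a suitable covariance between the two is at most $\alpha$. To protect accuracy, they advise choosing stereotypes that have little association with the outcome. We determine how much this advice can guarantee.

For demographic parity and equal opportunity, we find the exact worst-case fraction of balanced accuracy above chance that survives, for every tolerance and every bound on the association. For *irrelevant* stereotypes, those uncorrelated with the outcome, the fraction is $4\sqrt{\alpha+4\alpha^2}-8\alpha$ when $\alpha\le 1/12$. For squared loss at base rate $\mu\le 1/2$, irrelevant stereotypes cost nothing under demographic parity, while equal opportunity leaves a worst-case fraction $\Theta(\alpha+\sqrt{\alpha\mu})$ of the improvement over a constant predictor.

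The reason is that exact equal opportunity for all irrelevant stereotypes forces the predictor to be affine in the *reciprocal* of the true risk. It must be constant if the risk is positive but not bounded away from zero. The square-root loss can also occur with just two stereotypes, each statistically independent of the outcome.

## 1 Introduction

A decision rule can treat two groups equally and still penalize the people who seem most typical of one of them (Cheng et al., 2023). Livni Navon, Reingold and Shen (henceforth LRS) model this with *stereotype predictors*, scores that measure how strongly an individual is associated with a group. A predictor is fair when its covariance with the score is small. Demographic parity takes the covariance over everyone, and equal opportunity takes it over those with a positive outcome.

A group has many stereotypes, so someone must decide which to enforce. LRS show that a poor choice is costly. One stereotype can raise the loss (their Lemmas 5.1 and 5.2), and on a four-point example several stereotypes force a nearly constant predictor (their Lemmas 5.4 and 5.5). A stereotype correlated with the outcome can also make two fairness notions incompatible (their Theorem 5.7). They recommend stereotypes that are only weakly associated with the outcome, and they call those with negligible covariance *irrelevant*.

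These results describe what can happen when the advice is ignored. We ask for the converse: how much accuracy is guaranteed when it is followed? For equal opportunity there is a real gap, because the quantity in LRS Lemma 5.2 is not the covariance with the outcome and, as LRS note, cannot be estimated from samples. We give the best possible converse for balanced accuracy, together with examples showing that it cannot be improved.

### 1.1 Our Contributions

**The Predictors that Pass Every Irrelevant Audit:** Let $p^*(x)$ be the true risk. Exact equal opportunity for all irrelevant stereotypes holds precisely when $p^*p$ is affine in $p^*$ (Theorem 4.2). So the conclusion of LRS Lemma 5.5, at zero tolerance, holds for every distribution whose risks are positive and approach zero, using only stereotypes that their advice accepts.

**The Value of Irrelevance:** We answer three questions.

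- *How much accuracy can be guaranteed?* For balanced accuracy we find the exact worst-case fraction $\rho(\alpha,\gamma)=\Theta(\alpha/(\gamma+\sqrt\alpha))$, where $\gamma$ bounds the normalized association with the outcome (Theorem 5.1). For squared loss, irrelevant stereotypes and base rate at most $1/2$, we find the fraction up to absolute constants (Theorem 5.3).
- *Is independence from the outcome enough?* One independent stereotype always leaves half of the balanced accuracy above chance. Two can be as costly as all irrelevant stereotypes together, up to a factor 8 in the tolerance. This holds on every atomless population with finitely many risk levels, for any group independent of the risk (Theorem 5.5).
- *Can two fairness notions be combined?* Enforced exactly for all irrelevant stereotypes, equalized odds admits a nonconstant predictor only if there are at most two risk levels. The same holds for multiaccuracy combined with equal opportunity (Theorem 5.6).

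**Post-Processing:** The guarantee $\rho(\alpha,\gamma)$ is attained by an explicit transformation of $p^*$. For equal opportunity and irrelevant stereotypes, we show that a multicalibrated predictor can replace $p^*$ at an additive cost.

## 2 Related Work

**Impossibility Theorems** The incompatibilities of Kleinberg et al. (2017) and Chouldechova (2017) rely on a difference in base rates. So do the recent incompatibility results of Elzayn & Goldin (2026) and Smola & Smola (2026). LRS Theorem 5.7 makes the analogous assumption of correlation with the outcome. We study the case that these results leave out.

**The Cost of Equal Opportunity** Hardt et al. (2016) introduced the notion. Optimal fair classifiers for a fixed list of groups are described by Menon & Williamson (2018) and Yang et al. (2020). Pinzón et al. (2022) construct distributions, with no restriction on base rates, on which equal opportunity forces trivial accuracy. It is known that the true risk can violate error-rate parity between groups with equal base rates (Hedden, 2021; see also Corbett-Davies et al., 2023).

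Closest to our work, Bachmat & Livni Navon (2026) show that equal opportunity for disjoint groups with equal base rates can have unbounded price under a capacity constraint. We have no capacity constraint, and in our setting such a partition costs at most a factor two in balanced accuracy above chance (Lemma 5.4). Our larger losses come from real-valued or overlapping stereotypes.

**Many Auditors** Fairness for large families of groups was introduced by Kearns et al. (2018) and Hébert-Johnson et al. (2018). We follow Hu et al. (2023) in solving a constrained problem on the distribution simulated by a multicalibrated predictor. Our equal opportunity predictor is a clipped likelihood ratio, a form that Huber (1965) used for robust testing. The Neyman–Pearson argument, Lagrange duality and sign-conformal decomposition in the proofs are standard.

## 3 Preliminaries

Let $(x,y)\sim\mathcal D$, with $x\in\mathcal X$ and $y\in\{0,1\}$. Write $p^*(x)=\Pr[y=1\mid x]$ for the risk, $\mu=\mathbb E[y]$ for the base rate, and $P_b$ for the law of $x$ given $y=b$. We assume that $p^*$ is not constant. Predictors $p$ and stereotypes $q$ are measurable functions $\mathcal X\to[0,1]$, and identities between them hold almost surely.

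**Definition 3.1** (LRS). *With respect to $q$, a predictor $p$ satisfies*

- *$\alpha$-demographic parity if $|\mathrm{Cov}(p,q)|\le\alpha$;*
- *$\alpha$-equal opportunity if $|\mathrm{Cov}(p,q\mid y=1)|\le\alpha$;*
- *$\alpha$-equalized odds if $|\mathrm{Cov}(p,q\mid y=b)|\le\alpha$ for both $b\in\{0,1\}$;*
- *$\alpha$-covariance multiaccuracy if $|\mathrm{Cov}(p-y,q)|\le\alpha$.*

The covariances in the first three items have the form
$$\mathrm{Cov}_w(p,q)=\mathbb E\big[w\,(p-\mathbb E[wp])\,q\big],\qquad w\in\Big\{1,\ \frac{p^*}{\mu},\ \frac{1-p^*}{1-\mu}\Big\}.$$

We use two measures of accuracy. With $z=(p^*-\mu)/(\mu(1-\mu))$, the *advantage* of $p$ is
$$J(p)=\mathbb E[p\mid y=1]-\mathbb E[p\mid y=0]=\mathbb E[zp]=\frac{\mathrm{Cov}(y,p)}{\mu(1-\mu)}.$$
Accepting $x$ with probability $p(x)$ has balanced accuracy $(1+J(p))/2$. The largest advantage is $T=J(f^*)>0$, where $f^*=\mathbf 1[p^*>\mu]$.

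The *skill* of $p$ is its improvement in squared loss over the best constant:
$$S(p)=\mathrm{Var}(y)-\mathbb E[(p-y)^2]=2\,\mathrm{Cov}(y,p)-\mathbb E[(p-\mu)^2].$$
The largest skill is $v=S(p^*)=\mathrm{Var}(p^*)\le\mu$.

All the covariances above are at most $1/4$ in absolute value. This gives a *shrinkage baseline* for $\alpha\le1/4$. The predictors $4\alpha f^*$ and $\mu+4\alpha(p^*-\mu)$ satisfy the first three notions for every $q$. The first has advantage $4\alpha T$ and the second has skill at least $4\alpha v$.

**Definition 3.2.** *For $\gamma\in[0,1]$, a stereotype $q$ is $\gamma$-relevant if $|J(q)|\le\gamma T$. It is irrelevant if $\mathrm{Cov}(y,q)=0$.*

Thus $\gamma$ bounds the covariance with the outcome as a fraction of the largest possible covariance. A binary stereotype is irrelevant exactly when it is independent of $y$.

LRS call $q$ a *stereotype predictor* for a group $g:\mathcal X\to\{0,1\}$ if $\Pr[g=1\mid q=r]$ is monotone in $r$, which we read as nondecreasing. Every $q$ qualifies for the group $\{q>1/2\}$. On an atomless population, fixing the group in advance changes nothing either.

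**Claim 3.3.** *Suppose the law of $x$ is atomless, and fix any group $g$. A predictor satisfies a notion in Definition 3.1 for all $\gamma$-relevant stereotypes if and only if it does so for all binary $\gamma$-relevant stereotype predictors for $g$.*

All proofs appear in the appendices.

## 4 Auditing for Irrelevant Stereotypes

The largest violation that an irrelevant stereotype can expose is an $L_1$ regression error.

**Lemma 4.1.** *For each of the three weights $w$ and every predictor $p$,*
$$\max_{q\ \mathrm{irrelevant}}|\mathrm{Cov}_w(p,q)|=\tfrac12\min_{\lambda\in\mathbb R}\mathbb E\big|w(p-\mathbb E[wp])-\lambda z\big|.$$

For demographic parity, the predictors with no violation are the affine functions of $p^*$, including $p^*$ itself. For equal opportunity, the weight $w=p^*/\mu$ changes the answer.

**Theorem 4.2.** *Consider equal opportunity with respect to all irrelevant stereotypes.*

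1. *A predictor $p$ satisfies it with $\alpha=0$ if and only if $p^*p=ap^*-b$ for constants $a,b$. In that case $p=a-b/p^*$ wherever $p^*>0$.*
2. *If $p^*>0$ almost surely and $\operatorname{ess\,inf}p^*=0$, only constant predictors satisfy it with $\alpha=0$.*
3. *If $p^*$ is uniform on $[0,1]$ and $p$ satisfies it with $0<\alpha\le1/4$, then $\mathbb E|p-c|\le2\sqrt\alpha\,\ln(e/\alpha)$ for some constant $c$.*

Item 2 applies, for example, to every nonconstant logistic model with Gaussian features.

## 5 What Does Irrelevance Buy?

### 5.1 How Much Accuracy Can Be Guaranteed?

For $0<\alpha\le1/4$ and $0\le\gamma\le1$, let $\alpha_\gamma=\gamma^2/(4+8\gamma)$ and
$$\rho(\alpha,\gamma)=\begin{cases}4\alpha/\gamma, & \alpha\le\alpha_\gamma,\\[2pt] (1+\gamma)\big(4\sqrt{\alpha+4\alpha^2}-8\alpha\big)-\gamma, & \alpha_\gamma\le\alpha\le 1/12,\\[2pt] (1+\gamma)\big(\tfrac12+2\alpha\big)-\gamma, & 1/12\le\alpha\le1/4.\end{cases}$$

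**Theorem 5.1.** *Let "$\alpha$-fair" mean either $\alpha$-demographic parity or $\alpha$-equal opportunity. Let $0<\alpha\le1/4$ and $0\le\gamma\le1$.*

1. *Every distribution has a predictor $p$ that is $\alpha$-fair for all $\gamma$-relevant stereotypes at once and has $J(p)\ge\rho(\alpha,\gamma)\,T$.*
2. *For every $\mu\in(0,1)$ and $\epsilon>0$, there are a four-point distribution with base rate $\mu$ and one $\gamma$-relevant stereotype for which every $\alpha$-fair predictor has $J(p)\le(\rho(\alpha,\gamma)+\epsilon)\,T$.*

With no screening, $\rho(\alpha,1)=4\alpha$ is the shrinkage baseline. With perfect screening, $\rho(\alpha,0)\sim4\sqrt\alpha$ as $\alpha\to0$. At $\alpha=0.01$, these are 4% and about 33% of the advantage. In general $\rho(\alpha,\gamma)=\Theta(\alpha/(\gamma+\sqrt\alpha))$.

The examples in item 2 have small $T$. For demographic parity with $\gamma=0$, a weak signal is necessary for such a collapse at a fixed base rate. Indeed, $p^*$ is exactly fair, and $J(p^*)\ge4\mu(1-\mu)T^2$ by Cauchy–Schwarz. Equal opportunity collapses even when the signal is strong.

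**Example 5.2.** *For $0<t\le1/2$ and any base rate, let*

| Cell | $P_0$ | $P_1$ | $q$ |
|---|---|---|---|
| $A$ | $t$ | $0$ | $0$ |
| $B$ | $1-t$ | $1/2$ | $1$ |
| $C$ | $0$ | $1/2$ | $1-2t$ |

The stereotype has mean $1-t$ under both $P_0$ and $P_1$, so it is irrelevant. Also $T=1/2$. Since $\mathrm{Cov}(p,q\mid y=1)=t(p_B-p_C)/2$, $\alpha$-equal opportunity implies
$$J(p)=\tfrac12(p_C-p_B)+t(p_B-p_A)\le\alpha/t+t.$$
For $\mu=1/2$ and $t=\sqrt\alpha$, the best classifier has accuracy $3/4$ and every fair one has accuracy at most $1/2+\sqrt\alpha$.

Under squared loss, which LRS use, the notions separate in the worst case as well.

**Theorem 5.3.** *Let $0<\mu\le1/2$ and $0<\alpha\le1/4$. Let $R$ be the infimum, over distributions with base rate $\mu$, of $\sup_p S(p)/v$, where $p$ must satisfy a given notion with tolerance $\alpha$ for all irrelevant stereotypes.*

1. *For demographic parity, $R=1$.*
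2. *For equal opportunity, $\frac14(\alpha+\sqrt{\alpha\mu})\le R\le24(\alpha+\sqrt{\alpha\mu})$.*
3. *For equalized odds, $4\alpha\le R\le24\alpha$.*

*The upper bounds in items 2 and 3 hold with a single irrelevant stereotype.*

> Screening stereotypes for correlation with the outcome improves the worst-case advantage from order $\alpha$ to order $\sqrt\alpha$, and no further. Under squared loss it fully protects demographic parity, but it does not protect equal opportunity.

### 5.2 Is Independence from the Outcome Enough?

A cautious practitioner might require statistical independence instead of zero covariance. This helps when the stereotypes are independent of the outcome *jointly*, and in particular when there is only one.

**Lemma 5.4.** *Suppose that $Q=(q_1,\dots,q_k)$ is independent of $y$. Then exact equal opportunity for all the $q_i$ can be achieved with advantage $T/2$. If $\mu\le1/2$, it can also be achieved with skill at least $\mu v$.*

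Testing the stereotypes one at a time gives no such guarantee, even when there are only two.

**Theorem 5.5.** *Suppose the law of $x$ is atomless and $p^*$ takes finitely many values. Let $g$ be any group independent of $p^*$, let $\alpha\ge0$, and let $U$ be $J$ or $S$. There are two stereotype predictors $q_1,q_2$ for $g$ such that:*

1. *each $q_i$ is independent of $y$, and $g=\mathbf 1[q_i>1/2]$;*
2. *if $p$ satisfies $\alpha$-equal opportunity for $q_1$ and $q_2$, then some $p'$ with $U(p')\ge U(p)$ satisfies $8\alpha$-equal opportunity for all irrelevant stereotypes.*

Here the group has the same risk distribution as everyone else, so ordinary equal opportunity for $g$ is free.

For a concrete case, make the cells of Example 5.2 atomless, with $\mu=1/2$, $0<\alpha\le1/32$ and $t=\sqrt{8\alpha}$. Either stereotype alone permits accuracy $5/8$ with no violation. Together they limit the accuracy to $1/2+\sqrt{8\alpha}$.

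> For equal opportunity, test a set of stereotypes for joint independence from the outcome. Independence of each member is not sufficient.

### 5.3 Can Two Fairness Notions Be Combined?

As LRS observe, covariance multiaccuracy and demographic parity coincide on irrelevant stereotypes. The constant $\mu$ then satisfies every notion, so their Theorem 5.7 cannot hold without its correlation hypothesis. However, a combination of two notions usually leaves little besides constants. Let
$$\Delta=\min_{c,d\in\mathbb R}\mathbb E\big|(p^*)^2-cp^*-d\big|.$$
This is positive unless $p^*$ takes only two values.

**Theorem 5.6.** *Suppose that $|\mathrm{Cov}_w(p,q)|\le\alpha$ for all irrelevant $q$ and for two of the three weights $w$. If $\Delta>0$, then*
$$\mathbb E|p-\mathbb Ep|\le2\alpha(1+1/\Delta).$$
*If $\Delta=0$, then $p^*$ satisfies the condition for all three weights with $\alpha=0$.*

This covers equalized odds, and also multiaccuracy combined with equal opportunity.

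> With three or more risk levels, enforcing two notions for all irrelevant stereotypes forces the predictor toward a constant as $\alpha\to0$.

## 6 Post-Processing that Attains the Bound

The following algorithm, run on $\tilde p=p^*$, proves Theorem 5.1 in the range $\alpha_\gamma\le\alpha\le1/12$. The other ranges follow by mixing its output with the constant $0$ or with $f^*$.

---

**Algorithm 1:** Balanced Clipping

**Input:** a nonconstant predictor $\tilde p$ with mean $\mu$, and parameters $\alpha>0$, $\gamma\in[0,1]$.

1. Set $z=(\tilde p-\mu)/(\mu(1-\mu))$ and $\tilde T=\mathbb E[z_+]$. Set $w=1$ for demographic parity, or $w=\tilde p/\mu$ for equal opportunity.
2. For $m\in[0,1]$ and $\beta\ge0$, let $r_-=(-mw-\beta z)_+$ and $r_+=((m-1)w+\beta z)_+$.
3. Find $m$ and $\beta>0$ with $\mathbb E[r_-]=\mathbb E[r_+]=\alpha-\gamma\beta\tilde T$.
4. Output $p=\mathrm{clip}_{[0,1]}(m+\beta z/w)$, with $p=0$ where $w=0$.

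---

Step 3 always has a solution (Appendix B.1). For equal opportunity, the output is a clipped affine function of $1/\tilde p$, as Theorem 4.2 suggests. For a given family of irrelevant stereotypes, multicalibration can replace knowledge of $p^*$.

**Lemma 6.1.** *Let $\mathcal Q$ be a family of irrelevant stereotypes, and let $\tilde p$ be nonconstant with mean $\mu$. Suppose that $|\mathbb E[(y-\tilde p)\,q\,\phi(\tilde p)]|\le\epsilon$ for all $q\in\mathcal Q\cup\{1\}$ and all measurable $\phi:[0,1]\to[0,1]$. Run Algorithm 1 for equal opportunity with $\gamma=0$ and $0<\alpha\le1/12$. Then, for all $q\in\mathcal Q$,*
$$|\mathrm{Cov}(p,q\mid y=1)|\le\alpha+\frac{4\epsilon}{\mu(1-\mu)\tilde T},\qquad J(p)\ge\rho(\alpha,0)\,\tilde T-\frac{\epsilon}{\mu(1-\mu)}.$$

## 7 Conclusion

Choosing stereotypes that are weakly associated with the outcome has a definite worst-case value, and $\rho(\alpha,\gamma)$ is that value for balanced accuracy. No argument based only on this association can guarantee more. For equal opportunity, a constant fraction at zero tolerance needs a stronger assumption, such as joint independence.

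**Limitations and Future Work** Our results concern populations rather than samples, and we report no experiments. The lower bounds use adversarial stereotypes, so they are consistent with the small cost of equal opportunity in the case studies of LRS. For squared loss we treat only $\gamma=0$ and $\mu\le1/2$, and our constants are not sharp. We also do not know whether the factor 8 in Theorem 5.5 can be removed.

## References

- E. Bachmat and I. Livni Navon. Fairness in limited resource prediction-driven decisions. arXiv:2602.23026, 2026.
- M. Cheng, M. De-Arteaga, L. Mackey and A. T. Kalai. Social norm bias: residual harms of fairness-aware algorithms. *Data Mining and Knowledge Discovery*, 2023.
- A. Chouldechova. Fair prediction with disparate impact. *Big Data*, 2017.
- S. Corbett-Davies, J. Gaebler, H. Nilforoshan, R. Shroff and S. Goel. The measure and mismeasure of fairness. *JMLR*, 2023.
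- A. Dvoretzky, A. Wald and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1951.
- H. Elzayn and J. Goldin. An accounting identity for algorithmic fairness. arXiv:2601.20217, 2026.
- M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.
- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- B. Hedden. On statistical criteria of algorithmic fairness. *Philosophy & Public Affairs*, 2021.
- L. Hu, I. Livni Navon, O. Reingold and C. Yang. Omnipredictors for constrained optimization. *ICML*, 2023.
- P. J. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 1965.
- M. Kearns, S. Neel, A. Roth and Z. S. Wu. Preventing fairness gerrymandering. *ICML*, 2018.
- J. Kleinberg, S. Mullainathan and M. Raghavan. Inherent trade-offs in the fair determination of risk scores. *ITCS*, 2017.
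- I. Livni Navon, O. Reingold and J. H. Shen. Fairness with respect to stereotype predictors: impossibilities and best practices. *TMLR*, OpenReview FPJKZDzdsW.
- A. K. Menon and R. C. Williamson. The cost of fairness in binary classification. *FAT\**, 2018.
- C. Pinzón, C. Palamidessi, P. Piantanida and F. Valencia. On the impossibility of non-trivial accuracy in presence of fairness constraints. *AAAI*, 2022.
- D. M. Smola and A. Smola. The Pokémon theorem: fairness criteria can't catch 'em all. arXiv:2605.09221, 2026.
- F. Yang, M. Cisse and S. Koyejo. Fairness with overlapping groups. *NeurIPS*, 2020.

## A Proofs for Auditing

*Proof of Claim 3.3.* We use Lyapunov's theorem in the form of Dvoretzky et al. (1951). On an atomless probability space, given $q:\mathcal X\to[0,1]$ and finitely many integrable functions $\phi_i$, there is a binary $q'$ with $\mathbb E[q'\phi_i]=\mathbb E[q\phi_i]$ for all $i$.

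Apply this to $1,p^*,p,p^*p$. Then $q'$ has the same advantage as $q$ and the same covariances in Definition 3.1. Replacing $q'$ by $1-q'$ changes only their signs, and one of $q'$ and $1-q'$ is a stereotype predictor for $g$. The other direction is immediate. □

*Proof of Lemma 4.1.* Let $u=w(p-\mathbb E[wp])$. Both $u$ and $z$ have mean zero. For irrelevant $q$ and any $\lambda$,
$$\mathrm{Cov}_w(p,q)=\mathbb E[(u-\lambda z)q]\le G(\lambda):=\mathbb E[(u-\lambda z)_+]=\tfrac12\mathbb E|u-\lambda z|.$$
Applying this to $1-q$ bounds the absolute value.

The function $G$ is convex, and it is coercive because $z\ne0$. Let $\lambda$ minimize it, and put
$$q^\pm=\mathbf 1[u>\lambda z]+\mathbf 1[u=\lambda z,\ \pm z>0].$$
The left and right derivatives of $G$ at $\lambda$ are $-\mathbb E[zq^+]$ and $-\mathbb E[zq^-]$. Hence $\mathbb E[zq^-]\le0\le\mathbb E[zq^+]$. Some convex combination of $q^-$ and $q^+$ is therefore irrelevant, and it attains $G(\lambda)$. □

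*Proof of Theorem 4.2.* Let $m=\mathbb E[p\mid y=1]$.

(1) By Lemma 4.1, there is no violation exactly when $p^*(p-m)$ is a multiple of $z$. Since it has mean zero, this holds exactly when $p^*p$ is affine in $p^*$.

(2) By item 1, $|b|\le(|a|+1)p^*$ almost surely. So $b=0$ and $p=a$.

(3) Here $\mu=1/2$. Lemma 4.1 gives $p^*p=ap^*-b+r$ with $a=m+2b$ and $\mathbb E|r|\le\alpha$. Hence $|b|\le(1+2|b|)p^*+|r|$. Let $t=\sqrt\alpha\le1/2$ and average over $\{p^*\le t\}$. This gives $|b|\le(1+2|b|)t/2+t$, so $|b|\le3t$.

On $\{p^*>t\}$ we have $|p-a|\le|b|/p^*+|r|/t$. With $c=\mathrm{clip}_{[0,1]}(a)$,
$$\mathbb E|p-c|\le t+3t\ln(1/t)+t\le2\sqrt\alpha\,\ln(e/\alpha).\qquad\square$$

## B Proofs for the Worst-Case Costs

### B.1 The Guarantee in Theorem 5.1

Run Algorithm 1 on $\tilde p=p^*$, so that $\tilde T=T$. For every $m\in[0,1]$ and $\beta\ge0$, the predictor in Step 4 satisfies
$$wp=mw+\beta z+r_--r_+.\tag{1}$$
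This also holds where $w=0$, since there $z<0$. Moreover, $p=0$ where $r_->0$, and $p=1$ where $r_+>0$.

**Balancing the clipped mass.** By (1), $\mathbb E[r_-]-\mathbb E[r_+]=\mathbb E[wp]-m$. This is continuous in $m$, nonnegative at $m=0$ and nonpositive at $m=1$. So for each $\beta$, some $m$ makes the two expectations equal.

The first expectation is nonincreasing in $m$ and the second is nondecreasing. Their common value is therefore
$$e(\beta)=\min_{m\in[0,1]}\max\{\mathbb E[r_-],\mathbb E[r_+]\}.$$
This function is Lipschitz in $\beta$, and $e(0)=0$.

For a balancing $m$ we have $\mathbb E[wp]=m$. Multiplying (1) by any $f:\mathcal X\to[0,1]$ and taking expectations gives
$$\mathrm{Cov}_w(p,f)=\beta J(f)+\mathbb E[(r_--r_+)f],\qquad|\mathbb E[(r_--r_+)f]|\le e(\beta).\tag{2}$$
Let $\sigma^2=\mathrm{Cov}_w(p,p)\le1/4$. Take $f=p$ and then $f=f^*$, using $\mathrm{Cov}_w(p,f^*)\le\sigma/2$ by Cauchy–Schwarz. We obtain
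$$\beta J(p)=\sigma^2+e(\beta),\qquad\beta T\le\sigma/2+e(\beta).\tag{3}$$
The second relation shows that $e(\beta)\to\infty$. By continuity, some $\beta>0$ has $e(\beta)+\gamma\beta T=\alpha$. This solves Step 3.

**Fairness.** For $\gamma$-relevant $q$, (2) gives $|\mathrm{Cov}_w(p,q)|\le\gamma\beta T+e(\beta)=\alpha$.

**Accuracy.** Add $\gamma\beta T$ to both relations in (3) and divide:
$$\frac{J(p)/T+\gamma}{1+\gamma}\ge\frac{\sigma^2+\alpha}{\sigma/2+\alpha}.$$
Let $\rho_0=4\sqrt{\alpha+4\alpha^2}-8\alpha$, the positive root of $\rho_0^2=16\alpha(1-\rho_0)$. Then
$$\sigma^2+\alpha-\rho_0(\sigma/2+\alpha)=(\sigma-\rho_0/4)^2\ge0.$$
So $J(p)/T\ge(1+\gamma)\rho_0-\gamma$, which proves the middle range.

**The other ranges.** Substitution shows that, for $s>0$,
$$\alpha=\frac{s^2}{4+8s}\quad\Longrightarrow\quad\rho_0=\frac{2s}{1+2s}.\tag{4}$$
For $\gamma>0$, taking $s=\gamma$ shows that the predictor for tolerance $\alpha_\gamma$ keeps a fraction $\gamma/(1+2\gamma)=4\alpha_\gamma/\gamma$. Multiplying it by $\alpha/\alpha_\gamma$ proves the first range.

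Taking $s=1$ gives $\alpha=1/12$ and $\rho_0=2/3$, in agreement with the third formula. At $\alpha=1/4$, the predictor $f^*$ is fair and keeps the fraction $1$. Convex combinations of these two predictors prove the third range. □

### B.2 The Matching Examples

Fix $s\in[\gamma,1]$ with $s>0$, and $0<\delta\le1/2$. Put $\theta=(s-\gamma)/(1+\gamma)\in[0,1]$. Define a probability vector $\pi$, a signed vector $\zeta$ and a stereotype $q$ on four points:

| Point | $\pi$ | $\zeta$ | $q$ |
|---|---|---|---|
| $B_\pm$ | $(1-\delta)/2$ | $\pm\delta/2$ | $(1\pm s)/2$ |
| $O_\pm$ | $\delta/2$ | $\mp\theta\delta/2$ | $(1\pm1)/2$ |

For equal opportunity, take $P_1=\pi$ and $P_0=\pi-\zeta$. For demographic parity, take $P_1=\pi+(1-\mu)\zeta$ and $P_0=\pi-\mu\zeta$. These are probability vectors, because $\zeta$ sums to zero and $|\zeta|\le\pi$. In both cases $P_1-P_0=\zeta$, and the constrained covariance is taken under $\pi$.

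We have $T=\delta(1+\theta)/2$ and $J(q)=\delta(s-\theta)/2=\gamma T$. So $q$ is $\gamma$-relevant.

For a predictor $p$, write $d=p(B_+)-p(B_-)$ and $d'=p(O_+)-p(O_-)\ge-1$. Fairness requires $(1-\delta)sd+\delta d'\le4\alpha$, so $d\le(4\alpha+\delta)/((1-\delta)s)$. Also
$$\frac{J(p)}T=\frac{d-\theta d'}{1+\theta}\le\frac{d+\theta}{1+\theta}.$$
As $\delta\to0$, the resulting bound tends to
$$\frac{4\alpha/s+\theta}{1+\theta}=1-(1+\gamma)\,\frac{1-4\alpha/s}{1+s}.$$

In the first range, choose $s=\gamma$, which gives $4\alpha/\gamma$. In the third, choose $s=1$, which gives $(1+\gamma)(1/2+2\alpha)-\gamma$. In the middle range, choose $s\in[\gamma,1]$ with $\alpha=s^2/(4+8s)$. By (4), the bound is $1-(1+\gamma)/(1+2s)=(1+\gamma)\rho_0-\gamma$. This completes the proof of Theorem 5.1. □

### B.3 Squared Loss

*Proof of Theorem 5.3.* Item 1 holds because $\mathrm{Cov}(p^*,q)=\mathrm{Cov}(y,q)$. The shrinkage baseline gives the lower bound in item 3, and the lower bound in item 2 when $\alpha>\mu$.

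**The lower bound in item 2 for $\alpha\le\mu$.** Let $\tau$ be the largest number in $(0,\mu/3]$ with $\mathbb E[(\tau-p^*)_+]\le2\alpha/3$. Define
$$p=\kappa\,(1-\tau/p^*)_+,\qquad\kappa=\frac{\mu^2}{\mu-\tau}\le\frac{3\mu}2\le1,$$
with $p=0$ where $p^*=0$. Then $p^*p=\kappa(p^*-\tau)+\kappa(\tau-p^*)_+$. For irrelevant $q$, the function $q-\mathbb Eq$ is orthogonal to $1$ and $p^*$. Hence
$$|\mathrm{Cov}(p,q\mid y=1)|=\frac\kappa\mu\,\big|\mathbb E[(\tau-p^*)_+(q-\mathbb Eq)]\big|\le\alpha.$$

Next, $p-\mu=k\,(p^*-\mu)$, where
$$k=\frac{\mu}{\mu-p^*}\ \text{ on }\{p^*<\tau\},\qquad k=\frac{\mu\tau}{(\mu-\tau)p^*}\ \text{ on }\{p^*\ge\tau\}.$$
So $S(p)=\mathbb E[k(2-k)(p^*-\mu)^2]$. Since $\tau\le k\le3/2$ and $\tau\le1/6$, we have $k(2-k)\ge3\tau/2$. On $\{p^*<\tau\}$, the integrand equals $\mu(\mu-2p^*)\ge\mu^2/3$. Therefore
$$S(p)\ge\tfrac32\tau v\qquad\text{and}\qquad S(p)\ge\tfrac13\mu^2\Pr[p^*<\tau].$$

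If $\tau=\mu/3$, the first bound gives $S(p)\ge\mu v/2$. Otherwise $\mathbb E[(\tau-p^*)_+]=2\alpha/3$, so $\Pr[p^*<\tau]\ge2\alpha/(3\tau)$. Multiplying the two bounds and using $v\le\mu$ then gives
$$S(p)^2\ge\alpha\mu^2v/3\ge\alpha\mu v^2/3.$$
In both cases $S(p)/v\ge\frac12\sqrt{\alpha\mu}\ge\frac14(\alpha+\sqrt{\alpha\mu})$.

**The upper bound in item 2.** Use Example 5.2. Cell $C$ has mass $\mu/2$ and risk $1$, so
$$v\ge\mathrm{Var}(\mathbb E[y\mid\mathbf 1_C])=\frac{\mu(1-\mu)^2}{2-\mu}\ge\frac{\mu(1-\mu)}3\ge\frac\mu6.$$
A fair predictor has $|p_B-p_C|\le2\alpha/t$. Replacing $p_C$ by $p_B$ therefore changes its loss by at most $2\alpha\mu/t$.

The new predictor depends only on $\mathbf 1_A$. Cell $A$ has risk $0$ and mass at most $t\le1/2$. So the new predictor has skill at most
$$\mathrm{Var}(\mathbb E[y\mid\mathbf 1_A])=\mu^2\,\frac{\Pr[A]}{1-\Pr[A]}\le2t\mu^2.$$
Thus $S(p)/v\le12(\alpha/t+t\mu)$. Taking $t=\min\{1/2,\sqrt{\alpha/\mu}\}$ makes this at most $24(\alpha+\sqrt{\alpha\mu})$.

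**The upper bound in item 3.** Take $t=1/2$. Equalized odds requires $|p_B-p_C|\le4\alpha$ and $|p_B-p_A|\le4\alpha$. So $J(p)=(p_C-p_A)/2\le4\alpha$, and $S(p)\le2\mu(1-\mu)J(p)\le24\alpha v$. □

## C Proofs for Independent Stereotypes

*Proof of Lemma 5.4.* Let $p=\frac12(1+f^*-\mathbb E[f^*\mid Q,y=1])$. Then $\mathbb E[p\mid Q,y=1]=1/2$, which gives exact equal opportunity. Every function of $Q$ has zero advantage, so $J(p)=T/2$.

For the skill, independence gives $\mathbb E[p^*\mid Q]=\mu$. So $v_Q=\mathrm{Var}(p^*\mid Q)$ satisfies $\mathbb E[v_Q]=v$ and $v_Q\le\mu(1-\mu)$. Also $\mathbb E[p^*\mid Q,y=1]=\mu+v_Q/\mu$. The predictor
$$p=\mu+\mu\big(p^*-\mathbb E[p^*\mid Q,y=1]\big)\in[0,2\mu]$$
satisfies exact equal opportunity. It has $\mathrm{Cov}(y,p)=\mu v$ and $\mathbb E[(p-\mu)^2]=\mu^2v+\mathbb E[v_Q^2]\le\mu v$. Hence $S(p)\ge\mu v$. □

For Theorem 5.5, we first write an uncorrelated variable as the difference of two variables that are each independent of $y$.

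**Claim C.1.** *Let $h\in[0,1]$ take finitely many values, with $\mathrm{Cov}(y,h)=0$. Let $\omega$ be uniform on $[0,1]$ and independent of $(h,y)$. There is $W=W(h,\omega)\in(0,1)$ such that $W$ and $W+h$ are each independent of $y$.*

*Proof.* Let $c(t)=\Pr[h=t\mid y=1]-\Pr[h=t\mid y=0]$. Then
$$\sum_tc(t)=\sum_tt\,c(t)=0.\tag{5}$$
If $c\ne0$, it has alternating signs at some three points $t_1<t_2<t_3$. Otherwise an affine function would have the sign of $c$ throughout its support, contradicting (5).

The vector $\chi$ with values $t_3-t_2$, $-(t_3-t_1)$, $t_2-t_1$ at these points also satisfies (5). Subtract from $c$ the largest multiple of $\chi$ that agrees with $c$ in sign and reverses no sign. This shrinks the support. Repeating gives $c=\sum_j\lambda_j\chi_j$, where every nonzero $\lambda_j\chi_j(t)$ has the sign of $c(t)$.

Given $h=t$, use $\omega$ as follows. If $c(t)=0$, set $W=1/2$. Otherwise choose $j$ with probability $\lambda_j\chi_j(t)/c(t)$. Then draw $W$ uniformly from the open interval between the *other two* points of the $j$th triple. That interval has length $|\chi_j(t)|$.

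In the difference between the laws of $W$ given $y=1$ and given $y=0$, the $j$th triple contributes the density
$$\lambda_j\big(\mathbf 1_{(t_2,t_3)}-\mathbf 1_{(t_1,t_3)}+\mathbf 1_{(t_1,t_2)}\big).$$
For $W+h$, it contributes
$$\lambda_j\big(\mathbf 1_{(t_1+t_2,\,t_1+t_3)}-\mathbf 1_{(t_1+t_2,\,t_2+t_3)}+\mathbf 1_{(t_1+t_3,\,t_2+t_3)}\big).$$
Both vanish almost everywhere. □

*Proof of Theorem 5.5.* Let $w=p^*/\mu$, and write $\bar f=\mathbb E[f\mid p^*]$. Then
$$\mathrm{Cov}_w(\bar p,q)=\mathrm{Cov}_w(\bar p,\bar q)=\mathrm{Cov}_w(p,\bar q),\qquad J(\bar q)=J(q),\qquad U(\bar p)\ge U(p).\tag{6}$$

**Reduction to one stereotype.** The irrelevant stereotypes that are functions of $p^*$ form a polytope, which is closed under $q\mapsto1-q$. Let $h_1,\dots,h_N$ be its vertices. Let $p'$ maximize $U$ among predictors that are functions of $p^*$ and satisfy $\mathrm{Cov}_w(p',h_i)\le8\alpha$ for all $i$. By (6), $p'$ satisfies $8\alpha$-equal opportunity for every irrelevant stereotype.

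This is a feasible finite-dimensional concave program with affine constraints. So there are multipliers $\nu_i\ge0$ such that every predictor $p$ satisfies
$$U(\bar p)-\sum_i\nu_i\big(\mathrm{Cov}_w(\bar p,h_i)-8\alpha\big)\le U(p').$$
Put $h=\sum_i\nu_ih_i/\sum_i\nu_i$, or $h=0$ if all multipliers vanish. Then $h$ is irrelevant. By (6), every $p$ with $\mathrm{Cov}_w(p,h)\le8\alpha$ has $U(p)\le U(p')$.

**Splitting it in two.** The finitely many cells of $(p^*,g)$ are atomless. So there is a uniform variable $\omega(x)$ independent of $(p^*,g)$. Then $g$, $\omega$ and $(p^*,y)$ are mutually independent. Take $W$ from Claim C.1 and define
$$q_1=\frac{2g+W+h}4,\qquad q_2=\frac{2g+W}4.$$
Since $g$ is independent of $(W,h,y)$, each $q_i$ is independent of $y$. Since $W$ and $W+h$ lie in $(0,2)$, we have $g=\mathbf 1[q_i>1/2]$. So both are stereotype predictors for $g$.

Finally, $h=4(q_1-q_2)$. Hence $\alpha$-equal opportunity for $q_1$ and $q_2$ implies $\mathrm{Cov}_w(p,h)\le8\alpha$. □

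## D Proof for Combining Fairness Notions

*Proof of Theorem 5.6.* By Lemma 4.1, the conditions for the three weights give, respectively,
$$p=L+r,\qquad p^*p=L_1+r_1,\qquad(1-p^*)p=L_0+r_0.$$
Here $L,L_1,L_0$ are affine in $p^*$. The residuals have mean zero and $L_1$ norms at most $2\alpha$, $2\mu\alpha$ and $2(1-\mu)\alpha$.

Two of these representations are available. Define the third by $L=L_0+L_1$ and $r=r_0+r_1$. In every case $\mathbb E|r|\le2\alpha$, and $L=\mathbb Ep+s(p^*-\mu)$ for some $s$. Moreover,
$$p^*L-L_1=r_1-p^*r=(1-p^*)r_1-p^*r_0=(1-p^*)r-r_0.$$
The left side is $s(p^*)^2$ plus an affine function of $p^*$. One of the other three expressions involves only the two controlled residuals. Therefore $|s|\Delta\le4\alpha$. Since $\mathbb E|p^*-\mu|\le1/2$, we get $\mathbb E|p-\mathbb Ep|\le2\alpha/\Delta+2\alpha$.

If $\Delta=0$, then $w(p^*-\mathbb E[wp^*])$ is affine in $p^*$ with mean zero for each weight $w$. It is thus a multiple of $z$, and Lemma 4.1 gives zero violation. □

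## E Post-Processing a Multicalibrated Predictor

*Proof of Lemma 6.1.* Apply Appendix B.1 to the simulated distribution in which $y\sim\mathrm{Ber}(\tilde p(x))$. With $w$ and $z$ as in Algorithm 1, identity (1) holds, and
$$\mathbb E[r_\pm]=\alpha,\qquad\mathbb E[zp]\ge\rho(\alpha,0)\tilde T,\qquad\beta\tilde T\le\tfrac14+\alpha\le\tfrac13.$$
The output $p$ is a function of $\tilde p$. So its true advantage is within $\epsilon/(\mu(1-\mu))$ of $\mathbb E[zp]$.

For $q\in\mathcal Q$, irrelevance gives $\mathrm{Cov}(p,q\mid y=1)=\mathbb E[yp(q-\mathbb Eq)]/\mu$. This is within $2\epsilon/\mu$ of $\mathbb E[wp(q-\mathbb Eq)]$. By (1),
$$\mathbb E[wp(q-\mathbb Eq)]=\Big(\frac m\mu+\frac\beta{\mu(1-\mu)}\Big)\mathbb E[(\tilde p-\mu)q]+\mathbb E[(r_--r_+)q].$$
The last term has absolute value at most $\alpha$, and $|\mathbb E[(\tilde p-\mu)q]|=|\mathbb E[(\tilde p-y)q]|\le\epsilon$. The violation is therefore at most
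$$\alpha+\frac{3\epsilon}\mu+\frac{\epsilon}{3\mu(1-\mu)\tilde T}\le\alpha+\frac{4\epsilon}{\mu(1-\mu)\tilde T}.\qquad\square$$
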